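# Kruskal Representations of Tensor Networks: The CP Rank of Tensor Trains with Large Modes and Polynomial TT-Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tensor train (TT) of order $N$, mode size $I$ and TT-ranks at most $R$ has a Canonical Polyadic decomposition (CPD) with $\min(I,R)^{N-1}$ terms. For $R\ge I$, this is the bound that holds for an arbitrary tensor. We show that it can be reduced exponentially in $N$. For every fixed $\beta\ge1$ and all $I$ sufficiently large in terms of $\beta$, every real or complex TT-tensor with $R\le I^\beta$ has CP rank at most $I^{(1-c/\beta)N}$, where $c>0$ is an absolute constant. The same holds in the hierarchical Tucker format. A lower bound for generic cores shows that the dependence on $\beta$ is optimal up to the value of $c$. For tensor trains and $\beta\to\infty$, the best constant lies between $\alpha/2$ and $1/2$, where $\alpha>0.32$ is the dual exponent of matrix multiplication. As an application, we extend Raz's connection between tensor rank and formula size to general arithmetic circuits. Over the real or complex numbers, an explicit family of tensors of order $N=I^{o(1)}$ and rank $I^{(1-o(1))N}$ would imply $\mathrm{VP}\ne\mathrm{VNP}$.

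## I. Introduction

Higher-order tensors are rarely stored entry by entry. The CPD writes a tensor as a sum of rank-1 terms, which often correspond to latent components. The tensor train [2] and the hierarchical Tucker (HT) format [3] use small inter-connected cores, which can be computed by matrix factorizations. Passing between these representations is therefore a basic operation.

One direction is inexpensive, since a tensor of CP rank $R$ has TT-ranks at most $R$. Phan *et al.* [1] build on this fact to compute higher-order CPDs from TT cores. For the opposite direction, they expand a TT-tensor into $R_1R_2\cdots R_{N-1}$ rank-1 terms, and observe that this number is usually larger than the rank. Related conversions appear in [4], [5]. This raises the question of how many terms are really needed.

Exponentially many terms are necessary in general [6]–[8]. For example, a generic TT-tensor of even order has CP rank at least $\min(I,R)^{N/2}$ [7]. These lower bounds come from unfoldings, so they cannot exceed $I^{N/2}$. On the other side, the expansion in [1] is of no help when $R\ge I$, because every tensor has rank at most $I^{N-1}$. Cutting the train into pieces does not lower the exponent either. A cut costs a factor $R$, while each additional piece saves a factor of about $I$. We are not aware of an earlier bound of the form $I^{(1-c)N}$, with $c>0$ independent of $I$, even for $R=I$.

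The same obstacle appears in algebraic complexity. Raz [9] proved that explicit tensors of rank $I^{(1-o(1))N}$, with $N=O(\log I/\log\log I)$, would give super-polynomial lower bounds for arithmetic formulas. Chillara *et al.* [10] extended the range to $N=I^{o(1)}$ for homogeneous formulas. Both arguments write a formula as a short sum of products with many factors, and each factor saves one mode. For branching programs and circuits, the required cuts cost more than they save.

This paper shows that a bond can be cut almost for free, up to a remainder which lies in a small subspace. We first exchange half of each mode on one side of the bond with half of a mode on the other side. Up to the remainder, this only enlarges the bond moderately. Each of these modes then carries one index from either side, so rectangular matrix multiplication can absorb the bond.

The exchange uses the interpolation of parity on a narrow window, by which Alman and Williams [13] proved that Walsh–Hadamard matrices are not rigid. The absorption uses Coppersmith's theorem [11], in a way related to the tensor surgery of Christandl and Zuiddam [14]. The final saving of one mode per factor is Raz's.

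The contributions are the following. In the upper bounds, $\beta\ge1$ is fixed, all modes have size $I$, and $I$ is sufficiently large in terms of $\beta$. The order $N$ is arbitrary.

- An exact conversion of TT- and HT-tensors with ranks at most $I^\beta$ into at most $I^{(1-c/\beta)N}$ rank-1 terms (Theorems 3 and 4).
- The growth exponent of the CP rank of generic tensor trains with $R=\lfloor I^\beta\rfloor$, as $N\to\infty$ and then $I\to\infty$. It is $1-\Theta(1/\beta)$. If the matrix multiplication exponent is $\omega=2$, it is $1-(1+o(1))/(2\beta)$ as $\beta\to\infty$ (Corollary 1).
- The rank bound $N^NI^{(1-c/\beta)N}$ for every tensor whose multilinear form has an arithmetic circuit of size $I^\beta$ (Theorem 6).

## II. Preliminaries

The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The outer product is denoted by $\circ$, and $\mathbf E_{ij}$ is a matrix unit. A *qubit* is a tensor factor $\mathbb F^2$.

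**Definition 1 (CP rank).** The CP rank, $\operatorname{rank}\mathcal Y$, is the least number of rank-1 tensors whose sum is $\mathcal Y$.

Expansion into fibers shows that a tensor of order $q\ge1$ and mode size $I$ has rank at most $I^{q-1}$.

**Definition 2 (Tensor network).** Consider a finite graph $(V,E)$ without loops, and assign each mode to a vertex. The core at a vertex has one index for each of its modes, and one bond index for each incident edge. The network represents the tensor obtained by contracting all bond indices.

A *TT-tensor* is a network on a path with one mode per vertex, and its bond dimensions are its TT-ranks. A *tensor chain* is the analogous network on a cycle. A property holds for *generic* cores if it holds outside a proper algebraic subset of the space of cores.

**Definition 3 (HT-tensor [3]).** Consider a rooted binary tree whose leaves are the modes. A tensor $\mathcal Y$ has HT-ranks at most $R$ on this tree if there are subspaces $V_t$, one for each node $t$, with the following properties:

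- $V_t$ consists of tensors on the modes below $t$, and $\dim V_t\le R$;
- $V_t\subseteq V_{t_1}\otimes V_{t_2}$ when $t$ has children $t_1,t_2$;
- $\mathcal Y\in V_{\rm root}$.

**Definition 4 (Rectangular matrix multiplication).** Let $M(p,\rho)$ be the least number of terms in an identity

$$
\sum_{i,j=1}^{p}\sum_{s=1}^{\rho}\mathbf E_{is}\otimes\mathbf E_{js}\otimes\mathbf E_{ij}
=\sum_{k=1}^{M(p,\rho)}\mathbf F_k\otimes\mathbf F'_k\otimes\mathbf Z_k. \tag{1}
$$

The *dual exponent* $\alpha$ is the supremum of all $a$ for which $M(p,\lceil p^a\rceil)\le p^{2+o(1)}$.

Thus, for $a<\alpha$ and $\varepsilon>0$,

$$
M(p,\lceil p^a\rceil)\le p^{2+\varepsilon}\quad\text{for all sufficiently large }p. \tag{2}
$$

The value of $\alpha$ is the same over $\mathbb R$ and $\mathbb C$. It satisfies $\alpha\le1$, with equality if and only if $\omega=2$. Our proofs need only Coppersmith's bound $\alpha>0.172$ [11]. The stronger bound $\alpha>0.321$ [12], or any improvement of it, improves the constants.

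## III. Decoupling of a Single Bond

Consider two cores joined by a bond of dimension $R$, and select $L$ modes from each. The contraction is the bilinear map

$$
\mu(\mathcal A,\mathcal B)=\sum_{r=1}^R\mathcal A_r\circ\mathcal B_r,
\qquad \mathcal A_r,\mathcal B_r\in(\mathbb F^I)^{\otimes L}.
$$

We call an integer $L\ge16$ *admissible for* $(a,\beta)$ if

$$
aL\ \ge\ \beta+\sqrt L\,\log_2(8L). \tag{3}
$$

For fixed $a>0$, the least admissible $L$ is $(1+o(1))\beta/a$ as $\beta\to\infty$. In particular, it is $O(\beta)$ for all $\beta\ge1$.

**Theorem 1 (Decoupling identity).** *Let $0<a<\alpha$, $\beta\ge1$ and $\eta>0$, and let $L$ be admissible for $(a,\beta)$. For all $I\ge I_0(a,L,\eta)$ and $R\le I^\beta$, there is an identity*

$$
\mu(\mathcal A,\mathcal B)=\sum_{k=1}^{K_1}f_k(\mathcal A)f'_k(\mathcal B)\,\mathcal Z_k
+\sum_{k=1}^{K_2}b_k(\mathcal A,\mathcal B)\,\mathcal Z'_k, \tag{4}
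$$

*in which $f_k,f'_k$ are linear forms, $b_k$ are bilinear forms, $\mathcal Z_k,\mathcal Z'_k$ are fixed rank-1 tensors of order $2L$, and*

$$
K_1+IK_2\le I^{2L+\eta}. \tag{5}
$$

**Remark 1.** The second sum is essential. Regard $\mu$ as a tensor, and group the input $\mathcal A$ with the output modes of $\mathcal B$. The resulting unfolding is a permutation matrix of size $RI^{2L}$. Hence $K_2=0$ would force $K_1\ge RI^{2L}$.

### A. Exchange of half-modes

In Sections III-A to III-C, the mode size is $n=2^{8u}$ for a positive integer $u$, and $d=\sqrt n$. Each mode is a product of $8u$ qubits. The first $4u$ qubits form its *moving half*, and the others form its *fixed half*.

Pair the $j$th mode of $\mathcal A$ with the $j$th mode of $\mathcal B$, for $j=1,\dots,L$. Within each pair of modes, pair the corresponding moving qubits. Divide the qubit pairs into four groups, each containing $u$ qubit pairs from every pair of modes. A group thus consists of $K=Lu$ qubit pairs.

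Let $\sigma_k$ exchange the two qubits of the $k$th pair, and let $\sigma=\prod_k\sigma_k$. The $\sigma_k$ are commuting involutions. On $\mathbb F^2\otimes\mathbb F^2$, the exchange has eigenvalue $+1$ with multiplicity three and eigenvalue $-1$ with multiplicity one.

For a joint eigenspace of the $\sigma_k$, let $x_g$ be the number of eigenvalues $-1$ in group $g$. The group is *typical* on this eigenspace if

$$
|x_g-K/4|\le w,\qquad w=2u\sqrt L.
$$

Let $U\subseteq(\mathbb F^n)^{\otimes2L}$ be the sum of the joint eigenspaces on which at least one group is not typical.

**Lemma 1 (Exchange modulo $U$).** *For $L\ge16$, there is an operator $Q=\sum_{t=1}^{T}C_t\otimes C'_t$, where $C_t$ acts on the modes of $\mathcal A$ and $C'_t$ on those of $\mathcal B$, such that*

$$
\operatorname{range}(\mathrm{Id}-\sigma Q)\subseteq U,
\qquad T\le n^{\sqrt L\log_2(8L)}.
$$

*Proof.* Put $D=2w$. At most $D+1$ integers $x$ satisfy $|x-K/4|\le w$. Hence there is a real polynomial $\varphi$ of degree at most $D$ with $\varphi(x)=(-1)^x$ at all of them. Define

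$$
H_g=\sum_{k\text{ in group }g}\frac{\mathrm{Id}-\sigma_k}{2},
\qquad Q=\prod_{g=1}^4\varphi(H_g).
$$

On a joint eigenspace, $H_g$ acts as $x_g$ and $\sigma$ acts as $(-1)^{x_1+\dots+x_4}$. Therefore $\sigma Q$ is the identity on every joint eigenspace on which all four groups are typical. It is a scalar on each of the others. This proves the first claim.

Since $\sigma_k^2=\mathrm{Id}$, the operator $\varphi(H_g)$ is a linear combination of products of at most $D$ distinct $\sigma_k$. Each exchange is a sum of four product operators,

$$
\sigma_k=\sum_{i,j=1}^2\mathbf E_{ij}\otimes\mathbf E_{ji}.
$$

As $L\ge16$, we have $D\le K$. Thus $\varphi(H_g)$ is a sum of at most

$$
\sum_{j\le D}\binom Kj4^j\le\Big(\frac{4eK}{D}\Big)^D=(e\sqrt L)^{4u\sqrt L}
$$

operators of the form $C\otimes C'$. Multiplication over the four groups gives

$$
T\le(e\sqrt L)^{16u\sqrt L}=n^{\sqrt L\log_2(e^2L)}\le n^{\sqrt L\log_2(8L)}.\qquad\square
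$$

### B. Covering the remainder by rank-1 tensors

The subspace $U$ has small dimension, but its natural basis does not consist of rank-1 tensors. We next show that this costs little.

**Lemma 2 (Cover of $U$).** *For every $\varepsilon>0$ and all sufficiently large $u$, the subspace $U$ is contained in the span of at most $8n^{2L-1+\varepsilon L}$ rank-1 tensors of order $2L$.*

*Proof.* We begin with a consequence of (1). Let $\mathbf S=\sum_{s=1}^\rho\mathbf x_s\mathbf y_s^T$ be a $\rho\times\rho$ matrix. Contract the third factor of (1) with an arbitrary $\mathbf W\in\mathbb F^{p\times p}$. Then apply the linear maps $\mathbf E_{is}\mapsto\mathbf x_s\otimes\mathbf e_i$ and $\mathbf E_{js}\mapsto\mathbf y_s\otimes\mathbf e_j$ to the first two factors.

The left-hand side becomes the Kronecker product $\mathbf S\otimes\mathbf W$. The right-hand side becomes a linear combination of $M(p,\rho)$ rank-1 matrices that do not depend on $\mathbf W$. Hence

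$$
\mathbf S\otimes\mathbb F^{p\times p}\ \text{ lies in the span of }M(p,\rho)\text{ rank-1 matrices.} \tag{6}
$$

Now consider only the qubits of group $g$, which span a space of dimension $4^K$. Let $U_g$ be the sum of its joint eigenspaces on which the group is not typical. An eigenspace with $x$ negative signs has dimension $3^{K-x}$. So $\dim U_g/4^K$ is the probability that a binomial variable with parameters $(K,1/4)$ differs from its mean by more than $w$. By Hoeffding's inequality [18],

$$
\dim U_g\le 2\cdot4^Ke^{-2w^2/K}=2\cdot4^Ke^{-8u}\le 2\cdot4^K/n.
$$

Choose a basis of $U_g$ consisting of products of eigenvectors of the individual $\sigma_k$. Each basis element has the form $\mathbf S_1\otimes\dots\otimes\mathbf S_L$, where $\mathbf S_j$ is a $2^u\times2^u$ matrix on the group-$g$ qubits of the $j$th pair of modes.

The other qubits of a mode span a space of dimension $p=2^{7u}$. Consequently, $U$ is contained in the sum, over the four groups and their basis elements, of the spaces

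$$
\bigotimes_{j=1}^L\big(\mathbf S_j\otimes\mathbb F^{p\times p}\big).
$$

We have $2^u=p^{1/7}$ and $1/7<\alpha$. By (6) and (2), each of these spaces lies in the span of at most $p^{(2+\varepsilon)L}$ rank-1 tensors of order $2L$. Since $4^Kp^{2L}=n^{2L}$, the total number is at most

$$
4\cdot\frac{2\cdot4^K}{n}\cdot p^{(2+\varepsilon)L}\le8n^{2L-1+\varepsilon L}.\qquad\square
$$

### C. Absorption of the bond

**Lemma 3 (Contraction after the exchange).** *If $R'\le\rho^{2L}$, then the bilinear map*

$$
(\mathcal A',\mathcal B')\longmapsto\sigma\sum_{s=1}^{R'}\mathcal A'_s\circ\mathcal B'_s
$$

*is a sum of at most $M(d,\rho)^{2L}$ terms $f(\mathcal A')f'(\mathcal B')\mathcal Z$, with linear forms $f,f'$ and fixed rank-1 tensors $\mathcal Z$ of order $2L$.*

*Proof.* After the exchange, each of the $2L$ modes has one half supplied by $\mathcal A'$ and one half supplied by $\mathcal B'$. Denote their indices in mode $\nu$ by $i_\nu$ and $j_\nu$, both ranging from $1$ to $d$. Pad the bond with zeros, and write its index as $(s_1,\dots,s_{2L})$ with $1\le s_\nu\le\rho$.

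After a fixed reordering of the indices of the two inputs, the output entry at $((i_1,j_1),\dots,(i_{2L},j_{2L}))$ equals

$$
\sum_{s_1,\dots,s_{2L}}
\mathcal A'(i_1s_1,\dots,i_{2L}s_{2L})\,
\mathcal B'(j_1s_1,\dots,j_{2L}s_{2L}).
$$

This is the tensor product of $2L$ copies of the bilinear map represented by (1), with $p=d$. Substituting (1) for each copy gives

$$
\sum_{k_1,\dots,k_{2L}}
\Big\langle\bigotimes_\nu\mathbf F_{k_\nu},\mathcal A'\Big\rangle
\Big\langle\bigotimes_\nu\mathbf F'_{k_\nu},\mathcal B'\Big\rangle\,
\mathbf Z_{k_1}\circ\dots\circ\mathbf Z_{k_{2L}},
$$

where the brackets denote the bilinear pairing. Each $d\times d$ matrix $\mathbf Z_{k_\nu}$ is a vector in the single mode $\nu$, so each outer product has rank one. $\square$

### D. Proof of Theorem 1

Let $n=2^{8u}$ be the least number of this form with $n\ge I$, so that $n<256I$. Embed $\mathbb F^I$ in $\mathbb F^n$, and put $\varepsilon=\eta/(2L)$. With $Q$ from Lemma 1, write

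$$
\mu=\sigma Q\mu+(\mathrm{Id}-\sigma Q)\mu.
$$

For the first term, observe that

$$
Q\mu(\mathcal A,\mathcal B)=\sum_{r=1}^R\sum_{t=1}^T(C_t\mathcal A_r)\circ(C'_t\mathcal B_r).
$$

This is a contraction of a linear image of $\mathcal A$ with a linear image of $\mathcal B$. By (3), its bond dimension satisfies

$$
RT\le n^{\beta+\sqrt L\log_2(8L)}\le n^{aL}\le\lceil d^a\rceil^{2L}.
$$

Lemma 3 and (2) give the first sum in (4), with

$$
K_1\le d^{(2+\varepsilon)2L}=n^{2L+\eta/2}.
$$

The second term takes values in $U$. Choose a basis of the span in Lemma 2 from among its rank-1 generators. The coordinates of the second term in this basis are bilinear forms. This gives the second sum in (4), with $K_2\le8n^{2L-1+\eta/2}$.

Finally, project each mode back to $\mathbb F^I$, which maps rank-1 tensors to rank-1 tensors or zero. For sufficiently large $I$,

$$
K_1+IK_2\le9(256I)^{2L+\eta/2}\le I^{2L+\eta}.\qquad\square
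$$

## IV. Kruskal Representation of Tensor Networks

### A. Networks with many modes per vertex

**Theorem 2.** *Let $a,\beta,\eta,L$ and $I$ be as in Theorem 1. Suppose that $\mathcal Y\in(\mathbb F^I)^{\otimes N}$ is represented by a network on $(V,E)$ with bond dimensions at most $I^\beta$. If each vertex $v$ has at least $L\deg(v)+1$ modes, then*

$$
\operatorname{rank}\mathcal Y\le I^{N-|V|+\eta|E|}.
$$

*Proof.* Pad all bonds with zeros to a common dimension. For each edge, reserve $L$ modes at each of its endpoints, using disjoint modes for different edges. Every vertex retains at least one unreserved mode.

Regard the map $\mu$ of an edge as a linear map on the tensor product of its two input spaces. The maps of different edges act on different indices. Applying all of them to the outer product of the cores gives $\mathcal Y$.

Substitute (4) at every edge and multiply out. For a resulting term, let $F\subseteq E$ be the set of edges at which the second sum was chosen. There are $K_1^{|E|-|F|}K_2^{|F|}$ terms for a given $F$. Each is the outer product of a rank-1 tensor on the reserved modes with a tensor $\mathcal Y'$ on the $N-2L|E|$ unreserved modes.

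At an edge outside $F$, the forms $f_k$ and $f'_k$ act separately on the two cores. Therefore $\mathcal Y'$ is an outer product with one factor for each connected component of $(V,F)$. There are at least $|V|-|F|$ components, and each factor has at least one mode. Expanding each factor into fibers gives

$$
\operatorname{rank}\mathcal Y'\le I^{N-2L|E|-|V|+|F|}.
$$

Summation over all terms yields

$$
\operatorname{rank}\mathcal Y\le I^{N-2L|E|-|V|}\,(K_1+IK_2)^{|E|},
$$

and the claim follows from (5). $\square$

### B. Tensor trains

For tensor trains, the construction is summarized in Algorithm 1.

> **Algorithm 1: Exact conversion of a TT-tensor to a Kruskal tensor**
>
> **Input:** TT cores of mode size $I$ and ranks at most $I^\beta$, and an admissible $L$.
>
> 1. Merge consecutive cores into $\lceil N/(2L+1)\rceil$ blocks. Give each block at least $L$ modes per adjacent bond, and one further mode.
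> 2. Substitute (4) at every bond between two blocks, and multiply out.
> 3. In each term, expand the factors on the unreserved modes into fibers.
>
> **Output:** Rank-1 tensors whose sum is the input tensor.

**Theorem 3 (CP rank of a TT-tensor).**

*(i) There is an absolute constant $c>0$ with the following property. For every $\beta\ge1$ and $I\ge I_0(\beta)$, every TT-tensor $\mathcal Y$ of any order $N$, mode size $I$ and TT-ranks at most $I^\beta$ satisfies*

$$
\operatorname{rank}\mathcal Y\le I^{(1-c/\beta)N}.
$$

*(ii) For every $0<a<\alpha$, one may take $c=a/2$, provided that $\beta\ge\beta_0(a)$ and $I\ge I_0(a,\beta)$.*

*Proof.* Put $v=\lceil N/(2L+1)\rceil$. Then $N\ge v+2L(v-1)$, so the first step of Algorithm 1 is possible. Theorem 2, applied to a path with $v$ vertices and with $0<\eta<1$, gives

$$
\operatorname{rank}\mathcal Y\le I^{N-v+\eta(v-1)}\le I^{N-(1-\eta)N/(2L+1)}. \tag{7}
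$$

For (i), take $\eta=1/2$ and the least $L$ admissible for $(1/7,\beta)$, which is $O(\beta)$.

For (ii), choose $a'\in(a,\alpha)$ and $\eta>0$ with $(1-\eta)a'>a$. The least $L$ admissible for $(a',\beta)$ is $(1+o(1))\beta/a'$. Hence $(1-\eta)/(2L+1)\ge a/(2\beta)$ for all large $\beta$. $\square$

**Example 1 (TT-ranks equal to the mode size).** The value $L=1900$ is admissible for $(0.32,1)$. With $\eta=0.04$, inequality (7) shows that, for large $I$, TT-ranks at most $I$ imply CP rank at most $I^{0.99975N}$. We have not optimized this constant.

**Example 2 (Tensor chains).** Let $N\ge3(2L+1)$, and merge the cores of a tensor chain into $\lfloor N/(2L+1)\rfloor$ blocks of at least $2L+1$ modes. With the parameters of Theorem 1, and bonds at most $I^\beta$, Theorem 2 bounds its CP rank by $I^{N-(1-\eta)\lfloor N/(2L+1)\rfloor}$.

### C. Hierarchical Tucker tensors

The interior vertices of an HT network have no modes of their own. We therefore first replace the tree by a star, using the following lemma, which is proved in the Appendix.

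**Lemma 4.** *Let $k\ge2$ and $N\ge4k$, and let $\mathcal Y$ have order $N$ and HT-ranks at most $R$. There are at least $N/(4k)$ disjoint sets of modes, each of size between $k$ and $2k$, such that the unfolding of $\mathcal Y$ along each set has rank at most $R^2$.*

**Theorem 4 (CP rank of an HT-tensor).** *There is an absolute constant $c>0$ with the following property. For every $\beta\ge1$ and $I\ge I_0(\beta)$, every $\mathcal Y\in(\mathbb F^I)^{\otimes N}$ with HT-ranks at most $I^\beta$ on some binary tree satisfies*

$$
\operatorname{rank}\mathcal Y\le I^{(1-c/\beta)N}.
$$

*Proof.* Let $L$ be the least integer admissible for $(1/7,2\beta)$. Put $k=L+1=O(\beta)$ and $q=\lfloor N/(4k)\rfloor$. It suffices to prove $\operatorname{rank}\mathcal Y\le I^{N-N/(8k)}$. If $q=0$, this follows from the fiber bound.

Otherwise, choose $q$ of the sets in Lemma 4. Let $W_1,\dots,W_q$ be the column spaces of the corresponding unfoldings. Then $\mathcal Y$ lies in the tensor product of $W_1,\dots,W_q$ and the full space of the other modes. Choosing bases of the $W_i$ represents $\mathcal Y$ by a star with $q$ edges and bond dimensions at most $I^{2\beta}$.

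Each outer vertex has at least $L+1$ modes. The center has at least $N-2kq\ge2kq\ge Lq+1$ modes. Theorem 2 with $\eta=1/2$ gives

$$
\operatorname{rank}\mathcal Y\le I^{N-(q+1)/2}\le I^{N-N/(8k)}.\qquad\square
$$

## V. Growth Rate for Generic Tensor Trains

We now show that a saving of order $1/\beta$ in the exponent is the best possible. The argument is a higher-order form of the tangent-space count in Terracini's lemma [15].

**Theorem 5 (Lower bound).** *Let $I\ge2$ and $R\ge1$, and put $h=\lfloor\log_IR\rfloor$ and $m=\lceil N/(2h+1)\rceil$. A TT-tensor of order $N$ with mode size $I$, all bond dimensions $R$ and generic cores satisfies*

$$
\operatorname{rank}\mathcal Y\ge I^{N-m}\Big/\binom Nm\ \ge\ 2^{-N}I^{N-m}.
$$

*Proof.* It suffices to work over $\mathbb C$. Indeed, real rank is at least complex rank, and a nonzero complex polynomial cannot vanish on all real cores. Let $x$ collect the entries of the cores, so that $\mathcal Y(x)$ is a polynomial map.

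We first show that its partial derivatives of order $m$ span the whole tensor space at some point. Divide the modes into $m$ consecutive blocks of length at most $2h+1$. In each block, select a central mode with at most $h$ modes of the block on either side.

Use bonds of dimension one between blocks. To the left of a central mode, let the $i$th core of the block be the identity matrix reshaped to size $I^{i-1}\times I\times I^i$. Use the mirror image on the right, and pad all cores with zeros. This is possible because $I^h\le R$.

The tensor is now the outer product of the $m$ reshaped central cores. Differentiating once with respect to an entry of each central core produces any standard basis tensor. Since the derivatives are polynomials in $x$, they span the whole space on a nonempty Zariski-open set $\Omega$.

Suppose that $\{x:\operatorname{rank}\mathcal Y(x)\le r\}$ is Zariski dense. Consider the variety of pairs consisting of $x$ and an $r$-term decomposition of $\mathcal Y(x)$. One of its irreducible components dominates the space of cores. By generic smoothness, the projection from this component is a submersion at some smooth point above $\Omega$. Hence, on a Euclidean open subset of $\Omega$,

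$$
\mathcal Y(x)=\sum_{k=1}^r\mathbf y_{k1}(x)\circ\dots\circ\mathbf y_{kN}(x)
$$

with holomorphic vectors $\mathbf y_{k\nu}(x)$.

Fix $x$ in this subset. By the Leibniz rule, an order-$m$ derivative of the $k$th term is a sum of outer products in which at least $N-m$ factors are not differentiated. All these derivatives therefore lie in

$$
\sum_{J\subseteq\{1,\dots,N\},\ |J|=m}(\mathbb C^I)^{\otimes J}\otimes\bigotimes_{\nu\notin J}\mathbf y_{k\nu}(x),
$$

a space of dimension at most $\binom NmI^m$. Thus $I^N\le r\binom NmI^m$. For any $r$ violating this inequality, the cores giving rank at most $r$ lie in a proper algebraic subset. $\square$

Let $r(N,I,R)$ be the complex CP rank of a generic TT-tensor, and define

$$
\gamma_+(\beta)=\limsup_{I\to\infty}\ \limsup_{N\to\infty}\frac{\log r(N,I,\lfloor I^\beta\rfloor)}{N\log I}.
$$

Define $\gamma_-(\beta)$ in the same way with lower limits. Theorems 3 and 5 immediately give the following result.

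**Corollary 1 (Growth exponent).** *For every $\beta\ge1$,*

$$
1-\frac1{2\lfloor\beta\rfloor+1}\le\gamma_-(\beta)\le\gamma_+(\beta)\le1-\frac c\beta.
$$

*Moreover,*

$$
\frac\alpha2\le\liminf_{\beta\to\infty}\beta\big(1-\gamma_+(\beta)\big)
\le\limsup_{\beta\to\infty}\beta\big(1-\gamma_-(\beta)\big)\le\frac12.
$$

*In particular, if $\omega=2$, then $\gamma_\pm(\beta)=1-(1+o(1))/(2\beta)$.*

**Remark 2.** A lower bound that replaced the last constant $1/2$ by any smaller number would prove $\omega>2$.

## VI. Extension to Arithmetic Circuits

A tensor $\mathcal Y\in(\mathbb F^I)^{\otimes N}$ defines the multilinear form

$$
f_{\mathcal Y}=\sum_{i_1,\dots,i_N}y_{i_1\dots i_N}\,x_{1,i_1}\cdots x_{N,i_N}.
$$

We consider arithmetic circuits whose inputs are variables or constants from $\mathbb F$, and whose other gates add or multiply two arguments. The size is the number of gates, including inputs. No restriction is placed on depth, intermediate degrees or cancellation.

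The next lemma groups the computation by the shape of its parse trees, an idea familiar from noncommutative circuits [16].

**Lemma 5.** *If $f_{\mathcal Y}$ has a circuit of size $s$, then $\mathcal Y$ is a sum of at most $N^N$ tensors, each with HT-ranks at most $s$ on some binary tree.*

*Proof.* For a gate $g$, let $g^0$ be the constant term of its polynomial. For a nonempty set $S$ of modes, let $g^S$ be the part of this polynomial that has degree one in the variables of each mode in $S$, and degree zero in all others. We regard $g^S$ as a tensor on $S$.

For every unordered rooted binary tree $\tau$ with leaf set $S$, define a tensor $g_\tau$ recursively.

- If $g=x_{\nu,i}$ and $\tau$ is the single leaf $\nu$, put $g_\tau=\mathbf e_i$. In all other cases where $g$ is an input, put $g_\tau=0$.
- If $g=p+q$, put $g_\tau=p_\tau+q_\tau$.
- If $g=pq$ and the root of $\tau$ has subtrees $\tau_1,\tau_2$, put
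$$
g_\tau=p^0q_\tau+q^0p_\tau+p_{\tau_1}\circ q_{\tau_2}+q_{\tau_1}\circ p_{\tau_2}.
$$
When $\tau$ is a leaf, omit the last two terms.

Induction over the gates gives $g^S=\sum_\tau g_\tau$, where $\tau$ ranges over the trees with leaf set $S$.

Let $V_\tau$ be the span of the tensors $g_\tau$ over all gates, so that $\dim V_\tau\le s$. A second induction over the gates gives $g_\tau\in V_{\tau_1}\otimes V_{\tau_2}$ whenever $\tau$ is not a leaf. Thus $g_\tau$ has HT-ranks at most $s$ on $\tau$.

Apply this to the output gate and the set of all modes. For $N\ge2$, the number of trees is $1\cdot3\cdots(2N-3)\le N^N$. For $N=1$, there is one tree. $\square$

Combining Lemma 5 with Theorem 4 proves the following bound.

**Theorem 6.** *There is an absolute constant $c>0$ with the following property. For every $\beta\ge1$, $I\ge I_0(\beta)$ and $N\ge1$, if $f_{\mathcal Y}$ has a circuit of size at most $I^\beta$, then*

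$$
\operatorname{rank}\mathcal Y\le N^NI^{(1-c/\beta)N}.
$$

**Corollary 2.** *Let $\mathcal Y_I\in(\mathbb F^I)^{\otimes N}$ be a family with $N=N(I)=I^{o(1)}$ and $\operatorname{rank}\mathcal Y_I\ge I^{(1-o(1))N}$. Then $f_{\mathcal Y_I}$ requires circuits of super-polynomial size. If the entries belong to $\{0,1\}$ and are computable from their indices in time polynomial in $I$, then $\mathrm{VP}\ne\mathrm{VNP}$ over $\mathbb F$.*

*Proof.* Since $N^N=I^{o(N)}$, Theorem 6 excludes circuits of size $I^\beta$ for every fixed $\beta$ and all large $I$. Under the additional assumption, Valiant's criterion [17] places the family in $\mathrm{VNP}$. $\square$

**Remark 3.** We do not construct such an explicit family. The corollary extends the implications in [9], [10] from formulas to general circuits.

The order $1/\beta$ in Theorem 6 cannot be improved. A TT-tensor with ranks $I^h$ has a circuit of size $O(NI^{2h+1})$. By Theorem 5, its generic rank is at least $2^{-N}I^{N-\lceil N/(2h+1)\rceil}$.

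## VII. Conclusions and Extensions

For large modes, polynomially bounded TT- or HT-ranks force the CP rank to be exponentially smaller in $N$ than that of a general tensor. For tensor trains, we have determined the saving in the exponent up to a constant factor. Its leading term for large $\beta$ is also determined if $\omega=2$. The conversion is exact and uses the same identity at every selected bond. It also bounds the rank of tensors computed by small circuits.

Three limitations remain. The exact exponent for a fixed $\beta\ge1$ is not determined. The upper bounds require $I$ to be large in terms of $\beta$, so they do not cover quantized tensors with $I=2$. Finally, the constants are too large for practical computation, and we have not analyzed the numerical stability of the conversion.

## Appendix: Proof of Lemma 4

Call a node *heavy* if it has at least $k$ leaves below it, and *light* otherwise. The root is heavy and all leaves are light. Let $p\ge1$ be the number of heavy nodes with no heavy child. Each has between $k$ and $2k-2$ leaves, and we select these $p$ disjoint leaf sets.

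Exactly $p-1$ heavy nodes have two heavy children. The heavy nodes with exactly one heavy child form at most $2p-1$ maximal vertical paths, because each such path ends directly above a distinct heavy node of one of the other two kinds.

Every node on such a path has a light child with at most $k-1$ leaves. Move down the path and collect the leaves of these light children. Whenever at least $k$ leaves have been collected, select them as a set and start again. Each selected set has at most $2k-2$ elements, and fewer than $k$ leaves remain unselected on each path.

Considering the lowest heavy ancestor of a leaf shows that every leaf has been accounted for. If $m_0\ge p$ sets were selected in total, then

$$
N\le2km_0+k(2p-1)\le4km_0.
$$

It remains to bound the unfolding ranks. If a selected set consists of all leaves below a node $t$, its unfolding has rank at most $\dim V_t\le R$.

Otherwise, the set $S$ consists of the leaves below a node $t$ that are not below a descendant $t'$. Write $\mathcal Y=\sum_i\mathcal T_i\circ\mathcal O_i$, where $\mathcal T_i$ runs over a basis of $V_t$. By nestedness, $\mathcal T_i=\sum_j\mathcal T'_j\circ\mathcal C_{ij}$, where $\mathcal T'_j$ runs over a basis of $V_{t'}$ and $\mathcal C_{ij}$ is a tensor on $S$. The column space of the unfolding along $S$ lies in the span of the at most $R^2$ tensors $\mathcal C_{ij}$. $\square$
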